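# POLYNOMIAL LOWER BOUNDS FOR ALESQP AND RELATED NEWTON METHODS ON A STATE-CONSTRAINED CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ALESQP method of Antil, Kouri and Ridzal shows nearly mesh-independent iteration counts in experiments with state constraints, even at very tight tolerances. We prove that this behavior does not hold in general. The example is a linear elliptic Neumann control problem on the unit square, discretized with mesh size $h$.

We consider augmented Lagrangian methods with one nondecreasing penalty parameter, safeguarded multiplier updates and sufficiently accurate subproblem solutions. Step lengths and active sets are arbitrary, except that a node is released only after a computed multiplier estimate suggests it. For each $0<\theta<4$ and penalty updates of ALESQP type, we construct one obstacle of class $C^\theta$ on which reaching a KKT residual of order $h^{1+\theta}$ takes at least $h^{-(4-\theta)/8+o(1)}$ Newton solves. For arbitrary nondecreasing penalties, a mesh-dependent obstacle gives the exponent $(4-\theta)/16$, if outer iterations and the logarithm of the penalty are included in the cost. For small obstacles, the restriction $\theta<4$ is sharp within this class of methods.

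**Key words.** ALESQP; augmented Lagrangian; semismooth Newton method; state constraints; mesh independence; lower bounds

**AMS subject classifications.** 49M15, 49M37, 65K15, 90C60

## 1. Introduction.

In this paper, we bound from below the number of Newton systems that augmented Lagrangian methods must solve for the problem

$$\min_{u,z}\ \tfrac12\|u+1\|_{L^2(\Omega)}^2+\tfrac\alpha2\|z\|_{L^2(\Omega)}^2\quad\text{subject to}\quad -\Delta u+u=z,\quad \partial_nu=0,\quad u\ge\psi. \tag{1.1}$$

Here $\Omega=(0,1)^2$ and $\alpha\in(0,1]$ is fixed. The problem is strongly convex and has a Slater point.

Our motivation is the ALESQP method [1]. It penalizes the inequality, keeps the differential equation explicit, and solves the subproblems by trust-region SQP. Its updates descend from [4]. In [1, Tables 3 and 4], the total number of SQP iterations for a state-constrained problem grows only mildly when the mesh is refined or the tolerance is tightened. The theory in [1] gives no iteration count. The tables suggest that it might be strengthened to a bound polylogarithmic in the mesh size and the tolerance.

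We show that it cannot, and that changing the step lengths or the pivoting rule does not help. Our results apply to the methods described in Assumption 3.1. These use one nondecreasing penalty and the multiplier safeguard of [1], solve their subproblems accurately enough, and release a node only on the evidence of a multiplier estimate. Warm-started ALESQP belongs to this class when it uses the preconditioner and update factors of [1, Sec. 8.2] and a sufficiently small, mesh-independent initial tolerance. For $0<\theta<4$ we prove the following.

* For penalty updates of ALESQP type, there is one $C^\theta$ obstacle on which a KKT residual $\epsilon$ requires at least $(h+\epsilon^{1/(1+\theta)})^{-(4-\theta)/8+o(1)}$ Newton solves (Theorem 5.6). Only $O(\log^2(1/\epsilon))$ outer iterations occur. For a Lipschitz obstacle and $\epsilon=h^2$, the bound is $h^{-3/8+o(1)}$.
* For arbitrary nondecreasing penalties, even ones chosen with knowledge of the solution, the exponent is at least $(4-\theta)/16$ (Theorem 6.1). Here the obstacle depends on the target accuracy, and the cost includes outer iterations and the logarithm of the penalty.
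* For compactly supported obstacles that are small in $C^4$, a method in the class has logarithmic cost (Proposition 6.2). The hard obstacles can be made arbitrarily small in any weaker Hölder norm.

The hard obstacles are flat except for narrow bumps. Each bump lifts the optimal state off the obstacle in a disc much wider than the bump. The method can produce this lift only after the penalty $r$ has become large. By then, one Newton solve can shrink the contact set only by a distance of order $r^{-1/4}\log r$.

Semismooth Newton methods with penalty continuation are a standard approach to state constraints [5, 6], and the regularization error is analyzed in [7]. The mesh-independence theorems in [8, 9] are local and concern control constraints or regularized state constraints. The closest work is that of Papadopoulos and Hintermüller [10]. They prove that the plain primal-dual active set method peels the contact set of an obstacle problem layer by layer, and they observe similar iteration growth for state constraints. They name regularization as a remedy and do not analyze continuation, line searches or inexact solves.

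We take the peeling picture from [10], with three differences. First, our methods start from a fixed penalty, at which Newton steps act over long distances, so the obstacle must postpone the peeling. Second, we allow multiplier updates, inexact subproblem solutions and arbitrary damping. Third, the operator has order four, so no maximum principle is available. In its place we use exponential weights as in [3], energy arguments in the spirit of [2], and a local form of the proximal point inequality for multipliers [11].

Sections 2 and 3 contain the notation, the obstacles and the class of methods. Section 4 places ALESQP in this class and collects basic estimates. Section 5 proves the bound for a fixed obstacle. Section 6 treats arbitrary penalties and the case $\theta=4$.

## 2. Notation.

Let $1/h\ge2$ be an integer and $\Omega_h=\overline\Omega\cap h\mathbb Z^2$. We extend grid functions evenly and 2-periodically in each variable. The inner product $(\cdot,\cdot)$ is given by the trapezoidal rule. The associated $L^2$, $L^1$ and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. With the five-point Laplacian $\Delta_h$, set

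$$P=I-\Delta_h,\qquad A=I+\alpha P^2,\qquad \|v\|_{A+t}^2=(Av,v)+t\|v\|^2,\qquad \|e\|_*=\|P^{-1}e\|.$$

We write $\|\cdot\|_A$ when $t=0$. Note that $|(e,v)|\le\alpha^{-1/2}\|e\|_*\|v\|_A$.

The functions $\cos(\pi n_1x_1)\cos(\pi n_2x_2)$ with $0\le n_1,n_2\le1/h$ form an orthogonal eigenbasis of $A$. We denote by $|v|_W$ the sum of the absolute values of the coefficients of $v$ in this basis.

The closed disc of radius $\rho$ about $x$ is $B(x,\rho)$, and inclusions of sets refer to their nodes. *Shrinking* a set $G\subset\Omega_h$ by $t$ gives

$$G^{-t}=\{x\in G:\operatorname{dist}(x,\Omega_h\setminus G)>t\}.$$

Clearly $(G^{-t})^{-t'}\supset G^{-(t+t')}$. Finally, $C^\theta$ means $C^{i,\theta-i}$ with $i=\lceil\theta\rceil-1$.

## 3. Problem Formulation and Assumptions.

We discretize (1.1) by $Pu=z$ and nodal constraints. The solution $(u^*,z^*)$ is characterized by $z^*=Pu^*$ and

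$$Au^*+1=p^*\ge0,\qquad u^*\ge\psi,\qquad (p^*,u^*-\psi)=0. \tag{3.1}$$

Fix $\theta\in(0,4)$ and a smooth function $0\le\varphi\le1$ that is supported in the open unit disc and equals one on $B(0,1/2)$. For large integers $j$ and $j_0$, define

$$b_j=2^{-j},\qquad x_j=\big(\tfrac12+\tfrac1j,\tfrac12\big),\qquad \psi_j(x)=b_j^\theta\varphi\Big(\frac{x-x_j}{b_j}\Big),\qquad \Psi=\sum_{j\ge j_0}\psi_j. \tag{3.2}$$

We have $|x_i-x_j|\ge j^{-2}/2$ for $i\ne j$, so $\Psi=\psi_j$ on $B(x_j,j^{-2}/4)$. The functions $\psi_j$ and $\Psi$ are uniformly bounded in $C^\theta$. As $j,j_0\to\infty$, they tend to zero in $C^{\theta'}$ for every $\theta'<\theta$. Until Section 6.2, the obstacle $\psi$ is either $\Psi$ or a single bump $\psi_J$.

A *run* produces states $u_k$, controls $z_k=Pu_k$, multiplier estimates $\lambda_k$ and penalties $r_k$ for $k=1,2,\ldots$. We put

$$q_k(v)=\lambda_k+r_k(\psi-v),\qquad p_k=q_k(u_k)_+,\qquad e_k=Au_k+1-p_k,\qquad \varepsilon_k=\|e_k\|_*.$$

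Thus $e_k$ is the gradient of the reduced augmented Lagrangian. The KKT residual is

$$R_k=\varepsilon_k+\|p_k-\lambda_k\|/r_k.$$

Since $(\lambda_k-p_k)/r_k=\min\{u_k-\psi,\lambda_k/r_k\}$, we have $\|(\psi-u_k)_+\|\le R_k$.

In iteration $k$, the method chooses active sets $\mathcal A_1,\ldots,\mathcal A_{n_k}$ and computes the *Newton points* $\hat u_i$ from

$$(A+r_k1_{\mathcal A_i})\hat u_i=1_{\mathcal A_i}(\lambda_k+r_k\psi)-1. \tag{3.3}$$

The total number of Newton solves is $N_k=n_1+\cdots+n_k$.

**Assumption 3.1** (Admissible Runs). Constants $r_1\ge2$, $\nu>0$, $\gamma\in(0,1/2)$ and $\eta\ge1$ are fixed.

* (M1) $\lambda_1=0$, $\lambda_{k+1}\in\{\lambda_k,p_k\}$, $\|\lambda_k\|\le\nu r_k^\gamma$ and $r_{k+1}\ge r_k$.
* (M2) $\sum_kr_k^{3/4}\varepsilon_k\le\bar\varepsilon$. The mesh-independent constant $\bar\varepsilon\in(0,1]$ is specified after Lemma 5.1.
* (M3) For $k\ge2$, define
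$$H_0=\{p_{k-1}>\eta(\lambda_{k-1}-p_{k-1})_+\},\qquad H_i=H_{i-1}\cap\{q_k(\hat u_i)>0\}.$$
Then $\mathcal A_i\supset H_{i-1}$ for $1\le i\le n_k$, and $p_k>0$ on $H_{n_k}$.

Condition (M3) says that a node that was firmly active in the previous subproblem stays active until some Newton point gives it a nonpositive multiplier. All other nodes may be treated in any way.

We assume (M1)–(M3) throughout. The following condition is used only where stated.

**Assumption 3.2** (Penalty Updates of ALESQP Type).

* (M4) There are $\eta_0>1$, $L\ge1$ and $\vartheta\in(0,1)$ such that either $r_{k+1}=r_k$ or $\eta_0r_k\le r_{k+1}\le r_k^L$. Moreover, $R_k\le L\vartheta^i$ whenever $0\le i<k$ and $r_{k-i}=r_{k+1}$.

Positive constants $C$ and $c$ depend only on $\alpha,\theta,\varphi,r_1,\nu,\gamma,\eta$ and, where it is used, on the constants in (M4). Unless stated otherwise, they are independent of $h$, $k$, $j_0$, $J$ and the run.

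## 4. ALESQP and Basic Estimates.

We first check that the assumptions cover the method of [1], whose multipliers have the opposite sign to ours.

**PROPOSITION 4.1.** *Apply [1, Alg. 4.1] to the discrete problem with one constraint set, zero initial guesses and warm-started subproblems. Use the generalized Hessian, and precondition by direct solves of [1, (7.4)] with $B=f''$. Take the penalty factor $5$, the tolerance reduction factors $0.25$ and $0.9$ of [1, Sec. 8], and a first optimality tolerance of at most $\bar\varepsilon r_1^{-3/4}/15$. Then (M1)–(M4) hold with $\eta=5$, and each SQP iteration uses at most one Newton point.*

*Proof.* The equality constraint is linear and holds initially, so the quasi-normal steps vanish. The preconditioner is exact on its null space. Hence projected CG returns the Newton step, possibly truncated by the trust region. An SQP iteration therefore replaces the state $v$ by $(1-t)v+t\hat u$, where $t\in[0,1]$ and $\hat u$ solves (3.3) with $\mathcal A\supset\{q_k(v)>0\}$.

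Where $p_{k-1}>0$, we have

$$q_k(u_{k-1})=p_{k-1}+\xi(p_{k-1}-\lambda_{k-1}),\qquad \xi\in\{r_k/r_{k-1},\ r_k/r_{k-1}-1\}. \tag{4.1}$$

This is positive on $H_0$. Since $q_k$ is affine, its value at the $i$th inner iterate is positive on $H_i$. This gives (M3).

Condition (M1) is built into the algorithm. Let $e_u$ and $e_z$ be the two components of the Lagrangian gradient, and let $\varepsilon^{(k)}$ be the optimality tolerance. Then $e_k=e_u+Pe_z$, so $\varepsilon_k\le\sqrt2\,\varepsilon^{(k)}$ whether states are measured in $L^2$ or in $H^1$. Now (M2) follows from $0.25\cdot5^{3/4}<0.9$. Finally, the penalty is kept only if $\|p_k-\lambda_k\|/r_k$ is below a tolerance that decreases geometrically while the penalty is constant. This and the geometric decay of $\varepsilon^{(k)}$ give (M4). ∎

The argument for (M3) applies to any step lengths in $[0,1]$. For Moreau–Yosida path-following, where $\lambda_k=0$, (4.1) shows that no bound on $r_k/r_{k-1}$ is needed. Condition (M3) also permits starting each subproblem from the previous active set.

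### 4.1. Properties of the Operator.

**LEMMA 4.2.** *For $t>0$, the operators $A(A+t)^{-1}$ and $t(A+t)^{-1}$ do not increase $|\cdot|_W$, and*

$$\|v\|_\infty\le|v|_W\le Ct^{-1/4}\|v\|_{A+t},\qquad |(A+t)^{-1}v|_W\le Ct^{-1/2}\|v\|_1, \tag{4.2}$$

$$\|v\|_\infty^2\le C\|v\|\|v\|_A,\qquad |v(x)-v(x')|\le C|x-x'|^{1/2}\|v\|_A. \tag{4.3}$$

*If $r>0$, $0\le s\le|v|+2/r$ and $\|v\|_A^2+\|s\|_1+r\|v-s\|^2\le Q$, then*

$$\|v\|_\infty\le C(Q^{2/3}+1/r),\qquad r\|v\|^2\le CQ(1+rQ^{2/3}). \tag{4.4}$$

*Proof.* The basis functions are bounded by one and have squared norms in $[1/4,1]$. Their eigenvalues $A_n$ are comparable to $(1+|n|)^4$, uniformly in $h$. Hence $\sum_n(A_n+t)^{-1}\le Ct^{-1/2}$ and $\sum_n|n|/A_n\le C$. Expansion in the basis and the Cauchy–Schwarz inequality give the first assertion, (4.2) and the Hölder estimate. The choice $t=\|v\|_A^2/\|v\|^2$ gives the rest of (4.3).

For (4.4), let $M=\|v\|_\infty$. Then

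$$\|v\|^2\le2\|s\|_\infty\|s\|_1+2Q/r\le C(M+1/r)Q.$$

By (4.3), $M^4\le C(M+1/r)Q^2$. Both claims follow. ∎

**LEMMA 4.3.** *Let $\emptyset\ne S\subset\Omega_h$ and $1\le\kappa\le1/h$. There is a grid function $0<\omega\le1$ with $\omega=1$ on $S$ and $\omega\le\exp(2-\kappa\operatorname{dist}(\cdot,S))$ such that, for all $v$,*

$$(Av,\omega^2v)\ge\tfrac12\|\omega v\|_A^2-C\kappa^4\|\omega v\|^2,\qquad \|\omega v\|_A\le C(\|v\|_A+\kappa^2\|v\|). \tag{4.5}$$

*Proof.* Extend $S$ evenly and periodically. Let $f$ be a radial mollification of $(\operatorname{dist}(\cdot,S)-1/\kappa)_+$ with radius $1/\kappa$, and put $\omega=e^{-\kappa f}$. The pointwise claims hold, and $|\nabla f|\le1$ and $|D^2f|\le C\kappa$.

For the four neighbors $x'$ of a node $x$, the numbers $\omega^{\pm1}(x')/\omega^{\pm1}(x)-1$ are $O(\kappa h)$, and their sum is $O(\kappa^2h^2)$. Consequently, for every $g$,

$$\|\omega^{\mp1}P(\omega^{\pm1}g)-Pg\|\le C\kappa(Pg,g)^{1/2}+C\kappa^2\|g\|\le\tfrac1{10}\|Pg\|+C\kappa^2\|g\|.$$

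Since $\omega\le1$, this gives the second inequality. With $g=\omega v$, it also gives the first, because

$$(Av,\omega^2v)=\|g\|^2+\alpha\big(\omega P(\omega^{-1}g),\,\omega^{-1}P(\omega g)\big).\qquad∎$$

### 4.2. The Outer Iteration.

**LEMMA 4.4.** *There is $\beta=\beta(\theta,\gamma)\in(0,1]$ such that*

$$\|u_k\|_A\le C,\qquad \|p_k\|\le Cr_k^{1/2},\qquad R_k\le Cr_k^{-1/2},\qquad \|u_k-u^*\|_\infty\le Cr_k^{-\beta}. \tag{4.6}$$

*If (M4) holds, $0<\epsilon\le1/2$ and $R_i\ge\epsilon$ for all $i<k$, then*

$$\log r_k\le C\log(1/\epsilon),\qquad k\le C\log^2(1/\epsilon). \tag{4.7}$$

*Proof.* The state $u=1$ is feasible, so $\|u^*\|_A\le C$ and $\|p^*\|_1=(Au^*+1,1)\le C$. Drop the index $k$ and test $A(u-u^*)=p-p^*+e$ with $u-u^*$. Using (3.1) and $(p,u-\psi)=(p,\lambda-p)/r$, we obtain

$$\|u-u^*\|_A^2+\frac{\|p\|^2}{2r}\le\frac{\|\lambda\|^2}{2r}+CM+C\varepsilon\|u-u^*\|_A,\qquad M=\|(\psi-u)_+\|_\infty. \tag{4.8}$$

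Since $M\le C\|u-u^*\|_A$, the first three bounds follow from (M1) and (M2).

By (4.3), $\psi-u$ is uniformly Hölder continuous with exponent $\theta'=\min\{\theta,1/2\}$. It is therefore at least $M/2$ on a set of discrete measure at least $cM^{2/\theta'}$. Hence $M^{1+1/\theta'}\le CR_k\le Cr^{-1/2}$. Inserting this and $\|\lambda\|^2/r\le\nu^2r^{2\gamma-1}$ into (4.8) gives the fourth bound.

For (4.7), we may assume $k\ge2$. Then $r_k\le r_{k-1}^L\le C\epsilon^{-2L}$. By (M4), the list $r_1,\ldots,r_k$ contains at most $C\log(1/\epsilon)$ distinct values, and each occurs at most $C\log(1/\epsilon)$ times. ∎

## 5. Lower Bound Theory.

We compare a run, locally in space, with a linear iteration in which every node is active. Let $\sigma_k$ be the sum of the $r_i$ over those $i<k$ for which the update $\lambda_{i+1}=p_i$ is taken. Then $\sigma_k+r_k\le kr_k$. We also use the slack

$$s_k=(u_k-\psi-\lambda_k/r_k)_+,$$

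which satisfies $p_k=q_k(u_k)+r_ks_k$, $p_ks_k=0$ and $s_k\le(u_k)_+$.

### 5.1. Persistence of Contact.

Let $\tilde\psi\ge0$ be a grid function. We call iteration $k$ *$(G,\tilde\psi,\delta)$-regular* if $\psi=\tilde\psi$ and $\lambda_k=\tilde\lambda$ on $G$, where

$$\tilde\lambda=m+\sigma_k\tilde\psi+y,\qquad m\in[0,1]\text{ is constant},\qquad |y|_W\le\delta.$$

We call $\delta$ the *defect*. With $r=r_k$, define on all of $\Omega_h$

$$\tilde u=(A+r)^{-1}(\tilde\lambda+r\tilde\psi-1),\qquad \tilde p=\tilde\lambda+r(\tilde\psi-\tilde u)=A\tilde u+1.$$

A direct calculation gives $\tilde p=m'+(\sigma_k+r)\tilde\psi+\tilde y$, where

$$m'=\frac{(1+\alpha)m+r}{1+\alpha+r}\in[\max\{m,\tfrac12\},1],\qquad \tilde y=A(A+r)^{-1}y-r(\sigma_k+r)(A+r)^{-1}\tilde\psi.$$

By Lemma 4.2,

$$|\tilde y|_W\le\delta+Ckr^{3/2}\|\tilde\psi\|_1. \tag{5.1}$$

The coefficient of $\delta$ is exactly one, which allows the comparison to survive many multiplier updates. Put $\delta_*=1/(16\eta)$.

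**LEMMA 5.1.** *There are constants $c_0\le1\le C_0$ with the following property. Let iteration $k$ be $(G,\tilde\psi,\delta)$-regular, write $r=r_k$, and assume one of the following.*

*(a) $G=\Omega_h$. In this case put $G'=\Omega_h$ and $\iota=0$.*

*(b) $1\le\kappa\le\min\{1/h,c_0r^{1/4}\}$ and $\kappa^4s_k\le c_0$ on $G$. In this case put $G'=G^{-4\kappa^{-1}\log r}$ and $\iota=1/r$.*

*Suppose that $G'\neq\emptyset$ and*

$$\delta':=\delta+C_0\big(r^{3/4}\varepsilon_k+kr^{3/2}\|\tilde\psi\|_1+\iota\big)\le\delta_*. \tag{5.2}$$

*Then $\tilde p\ge1/4$, and there is a grid function $V$ such that $U=\tilde u+V$ and $\Pi=\tilde p-rV$ satisfy*

$$u_k=U\ \text{ and }\ p_k=\Pi\ \text{ on }G',\qquad \|V\|_{A+r}\le Cr^{-3/4},\qquad \|U\|_\infty\le2/r,\qquad 0<\Pi\le2+kr\tilde\psi. \tag{5.3}$$

*Iteration $k+1$ is $(G',\tilde\psi,\delta')$-regular. Its comparison multiplier is $\Pi$ if the update is taken and $\tilde\lambda$ otherwise. Its set $H_0$ contains $G'$.*

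*Proof.* For large $C_0$, (5.1) and (5.2) give $\tilde p\ge1/4$, $\|\tilde p\|_1\le3$ and $\|\tilde u\|_\infty\le2/r$. Put $v=u_k-\tilde u$ and $s=s_k1_G$. Then $\|v\|_\infty\le C$ and $Av=p_k-\tilde p+e_k$. On $G$, we have $q_k(u_k)=\tilde p-rv$ and $s=(v-\tilde p/r)_+$. Therefore

$$(\tilde p-p_k)v=r(v-s)v=r(v-s)^2+\tilde ps\quad\text{on }G. \tag{5.4}$$

In case (b), take $\omega$ from Lemma 4.3 with $S=G'$, and set

$$Q=\|\omega v\|_A^2+\|\omega^2s\|_1+r\|\omega(v-s)\|^2.$$

Outside $G$ we have $\omega\le Cr^{-4}$. Test the equation for $v$ with $V:=\omega^2v$. By (4.5), (4.6) and (5.4),

$$\tfrac14Q\le C\kappa^4\|\omega v\|^2+C\varepsilon_k\|V\|_A+Cr^{-7}.$$

The assumptions on $\kappa$ imply

$$\kappa^4\|\omega v\|^2\le2\kappa^4\|\omega(v-s)\|^2+2\kappa^4\|\omega s\|^2\le2c_0Q.$$

By (4.5), it follows that $\|V\|_A\le CQ^{1/2}$. For small $c_0$, we conclude that $Q\le C(\varepsilon_k^2+\iota^7)$. In case (a), the same conclusion holds with $\omega=1$, since the terms containing $\kappa$ and $r^{-7}$ are absent.

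By (M2), $Q\le Cr^{-3/2}$. Moreover, $0\le\omega^2s\le|V|$. Applying (4.4) to $V$ and $\omega^2s$, and then (4.2), gives

$$\|V\|_{A+r}\le C(\varepsilon_k+\iota^{7/2}),\qquad r|V|_W\le C(r^{3/4}\varepsilon_k+\iota).$$

Thus $\Pi=m'+(\sigma_k+r)\tilde\psi+y'$, where $y'=\tilde y-rV$ satisfies $|y'|_W\le\delta'$ for large $C_0$. In particular, $\Pi\ge1/4$. On $G'$ we have $V=v$, so $q_k(u_k)=\Pi$ and hence $p_k=\Pi$. Since $rU=m-m'+y-y'$, we obtain (5.3) and the regularity of iteration $k+1$. Finally, on $G'$,

$$\eta(\lambda_k-p_k)_+\le2\eta\delta_*=\tfrac18<p_k.\qquad∎$$

We now fix $\bar\varepsilon=\delta_*/(2C_0)$. The terms $C_0r_k^{3/4}\varepsilon_k$ in (5.2) then sum to at most $\delta_*/2$ over the whole run. We also take $c_0$ so small that (4.5) yields

$$((A+r)v,\omega^2v)\ge\tfrac12\|\omega v\|_{A+r}^2\quad\text{whenever }\kappa\le c_0r^{1/4}. \tag{5.5}$$

The next result limits the speed at which contact can be released. It is the only place where (M3) is used.

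**LEMMA 5.2.** *Let iteration $k\ge2$ be $(G,0,\delta_*)$-regular with $G\subset H_0$. Let $r=r_k$ exceed a sufficiently large constant, and let $1\le\kappa\le\min\{1/h,c_0r^{1/4}\}$. Then $s_k=0$ on $G^{-4n_k\kappa^{-1}\log r}$.*

*Proof.* Put $D_i=G^{-4i\kappa^{-1}\log r}$. We show by induction that $D_i\subset H_i$. Suppose that $D_{i-1}\subset H_{i-1}$ and $D_i\ne\emptyset$, and put $v=\hat u_i-\tilde u$. Since $D_{i-1}\subset\mathcal A_i\cap G$, we have $(A+r)v=0$ on $D_{i-1}$. From (3.3), $\|\hat u_i\|\le Cr$, and so $\|(A+r)v\|\le Cr^2$.

Take the weight $\omega$ for $S=D_i$. It is at most $Cr^{-4}$ outside $D_{i-1}$, so (5.5) gives

$$\|\omega v\|_A^2\le Cr^{-2}\|\omega v\|.$$

Hence $|v|\le Cr^{-2}$ on $D_i$. On this set, $q_k(\hat u_i)=\tilde p-rv\ge1/4-C/r>0$. This completes the induction. By (M3), $p_k>0$ on $D_{n_k}$, and therefore $s_k=0$ there. ∎

### 5.2. Bumps Surrounded by Contact.

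We first show that the residual cannot be small while the constraint is active on and around a whole bump.

**LEMMA 5.3.** *In the setting of Lemma 5.1, suppose that $h\le b_j/10$, that $B(x_j,2b_j)\subset G'$, and that $\psi=\psi_j$ on this disc. If $b_j^{4-\theta}+kr_kb_j^4$ is below a sufficiently small constant, then $R_k\ge cb_j^{1+\theta}$.*

*Proof.* Write $b=b_j$ and $a=b^\theta$. We have $\|\psi_j\|_\infty=a$, $\|\psi_j\|\le Cab$, $\|\psi_j\|_1\le Cab^2$ and $\|P\psi_j\|+\|A\psi_j\|\le Cab^{-3}$. By (4.3), $\|\psi_j\|_A\ge ca/b$.

The disc contains the support of $A\psi_j$. On it, (5.3) gives $\psi-u_k=(p_k-\lambda_k)/r_k$ and $p_k\le2+kr_ka$. Therefore

$$ca^2b^{-2}\le(A\psi_j,\psi-u_k)+(\psi_j,p_k-1+e_k)\le Cab^{-3}R_k+C(1+kr_ka)ab^2.$$

Dividing by $a^2b^{-2}$ proves the claim. ∎

The next two lemmas concern the annulus

$$\Gamma(\rho)=\{\rho\le|x-x_J|\le3\rho\},\qquad 10h\le\rho\le1/10,$$

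where $J\ge10$. Suppose that Lemma 5.1 applies with $\tilde\psi=0$ and $G'\supset\Gamma(\rho)$. Put $D=B(x_J,\rho)$ and $w=(u_k-U)1_D$. Then $w=u_k-U$ on $B(x_J,3\rho)$. The stencil of $A$ has radius $2h$, so

$$Aw=p_k-\tilde p+e_k-AV\quad\text{on }B(x_J,2\rho). \tag{5.6}$$

Here $1/4\le\tilde p\le2$, and $|(e_k-AV,g)|\le Cr_k^{-3/4}\|g\|_A$ for all $g$.

**LEMMA 5.4.** *In this situation, if $\rho\ge r_k^{-1/4}$, then $u_k\le C\rho^4$ on $D$.*

*Proof.* Choose $0\le\chi\le1$, supported in $B(x_J,2\rho)$ and equal to one on $B(x_J,3\rho/2)$, with $\|\chi\|_A\le C/\rho$. Since $w$ is bounded and supported in $D$,

$$(Aw,\chi)=(1+\alpha)(w,1)\le C\rho^2.$$

Testing (5.6) with $\chi$ therefore gives $\|p_k1_D\|_1\le C\rho^2$. Testing it with $w$ then gives

$$\|w\|_A^2\le C\rho^2\|w\|_\infty+C\rho^3\|w\|_A.$$

By (4.3) and $\|w\|\le C\rho\|w\|_\infty$, we have $\|w\|_\infty\le C\rho\|w\|_A$. Thus $\|w\|_A\le C\rho^3$ and $\|w\|_\infty\le C\rho^4$. Finally, $|U|\le2/r_k\le2\rho^4$. ∎

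To reach the top of the bump $\psi_J$, the state must therefore leave the obstacle at a distance of order $b_J^{\theta/4}$ from it. The next lemma will show that this happens only after the penalty has become large.

**LEMMA 5.5.** *Suppose that Lemma 5.1 is applied successively in iterations $k_1,\ldots,k$, each time with $\tilde\psi=0$ and $G'\supset\Gamma(\rho)$. Denote the resulting comparison multipliers by $\tilde\lambda_i$. Assume that $\psi=\psi_J$ and $\lambda_{k_1}=\tilde\lambda_{k_1}+\sigma_{k_1}\psi_J$ on $D$. Then*

$$u_k\le Ck\,(F^2+1/r_{k_1})\quad\text{on }D,\qquad F=kr_k\|\psi_J\|_1.$$

*Proof.* Consider an iteration $i\in[k_1,k]$ with its functions $w,V,U,\Pi,\tilde p$. Put $r=r_i$, $s=s_i1_D$ and

$$d_i=(\lambda_i-\tilde\lambda_i-\sigma_i\psi_J)1_D,\qquad d_i'=(p_i-\Pi-(\sigma_i+r)\psi_J)1_D.$$

Then $d_{k_1}=0$ and $d_{i+1}\in\{d_i,d_i'\}$. Since $\Pi=\tilde\lambda_i-rU$, we have $d_i'=d_i-r(w-s)$. Consequently,

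$$(d_i',w-s)=\frac{\|d_i\|^2-\|d_i'\|^2}{2r}-\frac r2\|w-s\|^2.$$

Test (5.6) with $w$, and use $p_is=0$ and $\tilde p=\Pi+rV$. This gives

$$\|w\|_A^2=(d_i'+(\sigma_i+r)\psi_J-rV,\ w-s)-(\tilde p,s)+(e_i-AV,w).$$

With $Q_i=\|w\|_A^2+\|s\|_1+r\|w-s\|^2$, it follows that

$$\frac{Q_i}4+\frac{\|d_i'\|^2-\|d_i\|^2}{2r}\le F\|w\|_\infty+Cr^{-3/4}Q_i^{1/2}.$$

Because $s\le|w|+2/r$, (4.4) gives $\|w\|_\infty\le C(Q_i^{2/3}+1/r)$. Young's inequality now yields

$$\frac{Q_i}8+\frac{\|d_i'\|^2-\|d_i\|^2}{2r_i}\le CE,\qquad E=F^3+r_{k_1}^{-3/2}.$$

Hence $\|d_{i+1}\|^2\le\|d_i\|^2+Cr_iE$, and so $\|d_k\|^2\le Ckr_kE$. The last display with $i=k$ then gives $Q_k\le CkE$. One more application of (4.4) finishes the proof. ∎

### 5.3. The Lower Bound for a Fixed Obstacle.

**THEOREM 5.6.** *Fix $\theta\in(0,4)$ and the constants in (M1)–(M4). Let $\psi=\Psi$ with $j_0$ sufficiently large. For every $0<\mu<(4-\theta)/8$, there is $c_\mu>0$ such that, on every mesh, every run satisfying (M1)–(M4) obeys*

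$$1+N_k\ge c_\mu\big(h+R_k^{1/(1+\theta)}\big)^{-\mu}\quad\text{for all }k. \tag{5.7}$$

*Moreover, there is $k_0$ such that*

$$1+N_k\ge c_\mu\Big(h+\min\big\{\|(\psi-u_k)_+\|^{1/(1+\theta)},\ \|z_k-z^*\|^{1/\theta}\big\}\Big)^{-\mu}\quad\text{for all }k\ge k_0. \tag{5.8}$$

*The numbers $c_\mu$ and $k_0$ may depend on $j_0$, but not on $h$ or the run.*

*Proof.* Put $\tau=(5\theta+4)/6$ and $T_j=b_j^{-\tau}$. Then

$$\theta<\tau<4,\qquad \theta+2-3\tau/2=(4-\theta)/4.$$

Let $J>j_0$ be large, depending on $\mu$, and let $h\le b_J/10$. We prove two claims for every $k$ with $N_k\le b_J^{-\mu}$.

(I) $R_k\ge cb_J^{1+\theta}$.

(II) If $k\ge k_0$, then $u_k\le b_j^\theta/2$ on $B(x_j,b_j)$ for some $j\in[j_0,J]$.

We shall use the following observation. If $G$ is contained in a set $G'$ that Lemma 5.1 provides in iteration $k-1$, then (5.3), (4.6) and (M4) give

$$s_k\le|u_{k-1}|+\|u_k-u_{k-1}\|_\infty\le Cr_{k-1}^{-\beta}\le Cr_k^{-5\beta_1}\quad\text{on }G,\qquad \beta_1=\frac{\beta}{5L}. \tag{5.9}$$

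*Step 1: iterations with $r_k<T_J$.* Define

$$j(k)=\min\{j\ge j_0:r_k<T_j\},\qquad \tilde\psi_k=\sum_{j\ge j(k)}\psi_j.$$

We take $j_0$ so large that $j(1)=j_0$. Since $h\le b_{j(k)}$, we have $\|\tilde\psi_k\|_1\le Cb_{j(k)}^{\theta+2}$.

Iteration 1 is $(\Omega_h,\Psi,0)$-regular. Starting from $G_1=\Omega_h$, we apply Lemma 5.1 in each iteration $k$ to $G_k$ and $\tilde\psi_k$. We obtain $G_{k+1}$ from $G_k'$ by deleting the supports of all $\psi_j$ with $j<j(k+1)$. On the remaining set $\tilde\psi_{k+1}=\tilde\psi_k$, so regularity is preserved. We prove by induction that the lemma applies and that $R_k\ge cb_{j(k)}^{1+\theta}$, with the constant of Lemma 5.3.

If $j(k)=j_0$, then case (a) applies. Otherwise $T_{j_0}\le r_k<h^{-4}$, and (5.9) shows that case (b) applies with $\kappa=r_k^{\beta_1}$ when $j_0$ is large.

The induction hypothesis and (4.7) give $i\le Cj(i)^2$ for all $i\le k$. Grouping the iterations by the value of $j(i)$, we see that the defect after iteration $k$ is at most

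$$C_0\sum_{i\le k}r_i^{3/4}\varepsilon_i+C\sum_{j\ge j_0}\big(j^4b_j^{(4-\theta)/4}+j^2b_j^\tau\big). \tag{5.10}$$

For large $j_0$, the second term is at most $\delta_*/4$. Thus (5.2) holds.

After the support of $\psi_j$ has been deleted, the total amount of further shrinking is at most $C\sum_{i>j}i^3b_i^{\tau\beta_1}$. For large $j_0$, the complement of $G_k'$ therefore lies in the discs $B(x_j,j^{-2}/10)$ with $j<j(k)$. By the separation of the centers,

$$B(x_j,j^{-2}/4)\subset G_k'\quad\text{for all }j\ge j(k). \tag{5.11}$$

For $j=j(k)$, we have $kr_kb_j^4\le Cj^2b_j^{4-\tau}$, which is small. Lemma 5.3 completes the induction and proves (I) for these iterations.

Choose $k_0>Cj_0^2$, so that $k\ge k_0$ implies $j=j(k)>j_0$. Then (5.3) and (5.11) give

$$u_k\le2/T_{j-1}\le b_j^\theta/2\quad\text{on }B(x_j,b_j).$$

This is (II).

*Step 2: two annuli.* From now on, write $b=b_J$ and $\ell=b^{\theta/4}$. The symbol $o(\cdot)$ refers to $J\to\infty$, uniformly in $h$ and the run. Choose $\xi>0$ with $8\xi\le\tau-\theta$ and $\mu+\xi<(4-\theta)/8$. Put

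$$T^*=b^{-2-\theta/2+4\xi},\qquad \rho_1=J^{-2}/16,\qquad \rho_2=c_1\ell.$$

Here $c_1$ is so small that the bound $C\rho_2^4$ in Lemma 5.4 is at most $b^\theta/2$. Note that $b=o(\rho_2)$, $\rho_2=o(\rho_1)$ and $T_J^{-1/4}=o(\rho_2)$.

Let $k_1$ be the first index with $r_{k_1}\ge T_J$. If there is none, both claims are proved. Otherwise, (5.11) shows that the disc $B(x_J,4\rho_1)$ lies in the set $H_0$ of iteration $k_1$, and that $\lambda_{k_1}=m+\sigma_{k_1}\psi_J+y$ on it. Iteration $k_1$ is therefore regular, with $\tilde\psi=0$ and $\tilde\lambda=m+y$, on each of the annuli

$$\{\rho_i/2\le|x-x_J|\le4\rho_i\},\qquad i=1,2.$$

We follow these sets separately, each with its own comparison multipliers. Each contains $\Gamma(\rho_i)$ as long as it has been shrunk by less than $\rho_i/2$ in total.

We prove by induction on $k\ge k_1$, as long as $N_k\le b^{-\mu}$, that Lemma 5.1 applies to the inner annulus and yields $G'\supset\Gamma(\rho_2)$. Lemma 5.4 then gives $u_k\le b^\theta/2$ on $B(x_J,b)$. This is (II), and it implies (I) because $R_k\ge\|(\psi-u_k)_+\|$.

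In the induction step, (I) is known for all earlier iterations. By (4.7),

$$k\le CJ^2,\qquad \log r_k\le CJ.$$

The terms $\iota$ from iteration $k_1$ onward add at most $CJ^2/T_J=o(1)$ to (5.10). Hence (5.2) holds for both annuli. It remains to verify condition (b) and to bound the shrinking.

*Step 3: iterations with $T_J\le r_k\le T^*$.* On the outer annulus, (5.9) permits $\kappa=T_J^{\beta_1}$. The total shrinking is at most $CJ^3T_J^{-\beta_1}=o(\rho_1)$. Thus Lemma 5.5 applies with $\rho=\rho_1$ and

$$F\le CJ^2T^*b^{\theta+2}=CJ^2b^{\theta/2+4\xi}.$$

Since $1/T_J\le b^{\theta+8\xi}$, it gives $s_k\le CJ^6b^{\theta+8\xi}$ on $B(x_J,\rho_1)$.

On the inner annulus we may now take $\kappa=b^{-\xi}/\ell$. Indeed, $\kappa^4s_k=o(1)$, $\kappa^4=o(T_J)$ and $T_J\le h^{-4}$. The total shrinking of this annulus during Step 3 is at most $CJ^3b^\xi\ell=o(\rho_2)$.

*Step 4: the remaining iterations.* Here $r_k>T^*$, and we follow only the inner annulus. Take $\kappa=c_0(T^*)^{1/4}$, which lies in $[1,1/h]$. The current set is contained in $H_0$ by Lemma 5.1. Lemma 5.2 shows that $s_k=0$ after shrinking it by $4n_k\kappa^{-1}\log r_k$. Condition (b) then holds on the smaller set with the same $\kappa$. The total shrinking during Step 4 is at most

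$$C(N_k+k)J\,(T^*)^{-1/4}\le C(b^{-\mu}+J^2)J\,b^{(4-\theta)/8-\xi}\,\ell=o(\rho_2).$$

This completes the induction and proves (I) and (II).

*Step 5: conclusion.* On $B(x_j,b_j/2)$ we have $u^*\ge\psi=b_j^\theta$. Claim (II) therefore implies

$$\|(\psi-u_k)_+\|\ge cb_J^{1+\theta},\qquad \|z_k-z^*\|\ge c\|u_k-u^*\|_\infty\ge cb_J^\theta. \tag{5.12}$$

Let $t$ be the quantity raised to the power $-\mu$ in (5.7) or (5.8). Let $J$ be the largest integer with $b_J>C't$, where $C'\ge10$ is a large constant. Then $h\le b_J/10$, and (I) or (5.12), respectively, fails. If $J$ is large, we conclude that $N_k>b_J^{-\mu}\ge(2C't)^{-\mu}$. Otherwise $t$ is bounded below, and the estimate holds after decreasing $c_\mu$. ∎

## 6. Extensions.

We now remove (M4), and then examine the restriction $\theta<4$.

### 6.1. Arbitrary Nondecreasing Penalties.

A method might try to avoid Theorem 5.6 by making many multiplier updates at a small penalty, or by jumping directly to a very large penalty. Neither gives polylogarithmic cost in the worst case.

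**THEOREM 6.1.** *Fix $\theta\in(0,4)$, the constants in (M1)–(M3), and $0<\mu<(4-\theta)/16$. There is $c>0$ such that the following holds for all sufficiently large $J$. If $\psi=\psi_J$ and $h\le b_J/10$, then every run satisfying (M1)–(M3) obeys*

$$R_k<cb_J^{1+\theta}\quad\Longrightarrow\quad N_k+k+\log r_k\ge b_J^{-\mu}.$$

*Proof.* Let $b$, $\ell$ and $\rho_2$ be as in the preceding proof. Put $K=b^{-\mu}$ and suppose that $N_k+k+\log r_k<K$. Choose $\mu<\mu'<(4-\theta)/16$ and set $T=b^{-\theta-4\mu'}$. For large $J$, we have $r_1<T$.

In the iterations $i\le k$ with $r_i<T$, apply case (a) of Lemma 5.1 with $\tilde\psi=\psi_J$. Apart from the terms controlled by (M2), the accumulated defect is at most

$$CK^2T^{3/2}b^{\theta+2}\le Cb^{(4-\theta)/2-8\mu'}=o(1).$$

Also $KTb^4\le b^{4-\theta-5\mu'}=o(1)$. If $r_k<T$, then Lemma 5.3 gives $R_k\ge cb^{1+\theta}$.

Otherwise, from the first iteration with $r_i\ge T$ onward, we follow the annulus $\{\rho_2/2\le|x-x_J|\le4\rho_2\}$ with $\tilde\psi=0$. As in Step 4, we apply Lemma 5.2 and then Lemma 5.1, now with $\kappa_i=\min\{1/h,c_0r_i^{1/4}\}$. The terms $\iota$ add at most $CK/T=o(1)$ to the defect.

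Since $r^{-1/4}\log r$ decreases for large $r$, we have $\kappa_i^{-1}\log r_i\le CT^{-1/4}\log T+hK$. The total shrinking is therefore at most

$$CK(Jb^{\mu'}\ell+bK)=o(\ell),$$

where we used $\mu<\mu'$ and $2\mu<1-\theta/4$. As $T^{-1/4}=o(\rho_2)$, Lemma 5.4 gives $u_k\le b^\theta/2$ on $B(x_J,b)$. Again $R_k\ge cb^{1+\theta}$. ∎

### 6.2. The Smoothness Threshold.

Given $\theta'<4$, choose $\theta\in(\theta',4)$. Theorems 5.6 and 6.1 then provide hard obstacles in every $C^{\theta'}$ neighborhood of zero. The corresponding statement for $C^4$ is false.

**PROPOSITION 6.2.** *Let $\psi$ have compact support in $\Omega$ and sufficiently small $C^4$ norm. Take $\lambda_k=0$ and $r_k=2^{k-1}r_1$, and let $u_k$ be the Newton point for $\mathcal A=\Omega_h$. On every mesh, this run satisfies (M1)–(M4), with $\eta_0=L=2$, and*

$$N_k=k,\qquad R_k\le C2^{-k},\qquad \|z_k-z^*\|\le C2^{-k/2}.$$

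*Proof.* We first show that $v=(A+r)^{-1}g$ satisfies $r\|v\|_\infty\le C\|g\|_\infty$. If $c_0r^{1/4}<1$, this follows from (4.2). Otherwise, let $\kappa=\min\{1/h,c_0r^{1/4}\}$, and let $\omega$ be the weight for a single node $x$. Since $\|\omega\|\le C/\kappa$, (5.5) gives

$$\|\omega v\|_{A+r}\le Cr^{-1/2}\kappa^{-1}\|g\|_\infty.$$

Moreover, $|v(x)|\le C\kappa r^{-1/2}\|\omega v\|_{A+r}$. This follows from (4.2) if $\kappa=c_0r^{1/4}$, and from $|v(x)|\le2h^{-1}\|\omega v\|$ if $\kappa=1/h$. The two estimates prove the claim.

Now $\|A\psi\|_\infty\le C\|\psi\|_{C^4}$ is small. Hence $u^*=\psi$ by (3.1), and at every node

$$q_k(u_k)=r_k(A+r_k)^{-1}(1+A\psi)\in[1/4,2].$$

It follows that $p_k=q_k(u_k)$, $e_k=0$ and $R_k\le2/r_k$. Finally,

$$\|u_k-\psi\|_A^2=(p_k-1-A\psi,\ u_k-\psi)\le C/r_k.$$

Conditions (M1)–(M4) are immediate. ∎

*Remark 6.3 (Scope).* The lower bounds grow when the mesh size and the tolerance tend to zero together. They do not exclude mesh independence at a fixed tolerance, and we do not claim that their exponents are optimal. They concern (1.1), not the particular semilinear and Burgers examples of [1]. They do not cover decreasing penalties, active sets supplied by coarser grids, or separate penalties on different parts of the domain. The last option is available through the constraint decomposition of [1]. We leave open whether a decomposition adapted to the obstacle can restore a polylogarithmic bound.
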